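# Worst-Case Convergence Rates of Full Nesterov-Todd Steps to Weighted Centers over Irreducible Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We study feasible interior-point methods over an irreducible symmetric cone of rank at least two that solve one Nesterov-Todd system per step. The right-hand side may be any fixed smooth function of finitely many iterates that is independent of the problem data and whose stationary points have prescribed weights. Let $\kappa$ be the ratio of the largest weight to the smallest. If $\kappa>1$, no such method converges superlinearly on all problems. In the worst case over problems and over targets with ratio $\kappa$, the best local contraction factor without memory, in the Nesterov-Todd norm, is exactly $(\kappa-1)/(\kappa+1)$. The best asymptotic rate with any finite memory is exactly $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. A triangular scaling attains the first value, and attains the second when momentum is added. It also gives a weighted full-step algorithm that is polynomial in the rank and $\kappa$, whereas the published algorithm with the symmetric scaling can leave the cone.

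**Keywords** Symmetric cone optimization · Full Nesterov-Todd step · Target-following · Rate of convergence

**Mathematics Subject Classification** 90C51 · 90C25 · 17C20

## 1 Introduction

Let $\mathcal J$ be a simple Euclidean Jordan algebra of rank $r\ge2$, with cone of squares $\mathcal K$ and inner product $\langle x,y\rangle=\mathrm{Tr}(x\circ y)$. We deal with the pair of problems

$$\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\tag{CP}$$
$$\max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\},\tag{CD}$$

where $A$ has full row rank $m$ and $0<m<\dim\mathcal J$.

Target-following methods for linear optimization [5] steer the vector $v=\sqrt{xs}$ toward an arbitrary positive target $\bar v$. Darvay [3] gave a full-step method of this type that converges quadratically to each target. Kheirfam [8] carried it over to symmetric cones by using the Nesterov-Todd (NT) direction [10] and the variable $v=P(w)^{-1/2}x$, where $w$ is the scaling point. He stated quadratic convergence for every $\bar v\in\operatorname{int}\mathcal K$.

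Other notions of weighted center have been studied. Sturm and Zhang [13] prescribe the eigenvalues of $v$, and Monteiro and Zanjácomo [9] treat the existence of weighted paths for a family of maps. Chua [1, 2] defined weighted centers through Cholesky factors and triangular automorphisms, and developed target-following algorithms for them. We know of no lower bound on the speed with which NT steps can approach a weighted center.

The construction in [8] involves a choice that is invisible on the central path. The operator $P(w)$ has many factorizations $gg^*$, and for a non-scalar target they give different steps. The symmetric factor turns out not to give quadratic convergence. The proof of [8, Lemma 5.3] uses a spectral relation for the new variable $v^+$ inside the norm $\|\bar v^2-(v^+)^2\|_F$, but each step also rotates the frame of $v$. This raises the following question.

*Can another factor, another right-hand side, or the use of earlier iterates restore fast convergence? If not, what is the best possible rate?*

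We answer it in Theorem 4.1 for smooth, stationary methods whose right-hand side does not use the problem data. Superlinear convergence on all problems is possible only for scalar targets. In the worst case over targets with $\lambda_{\max}(\bar v)/\lambda_{\min}(\bar v)=\kappa$, the optimal factors are those of the gradient method and of Polyak's heavy ball method [12] on a quadratic with condition number $\kappa$.

The lower bounds come from the curvature of the cone. To handle memory we adapt the gain-margin argument of Khargonekar and Tannenbaum [7], which was used in [14, 15] to prove optimality of the heavy ball method.

Section 2 collects the algebraic tools, and Sect. 3 defines the class of methods. Section 4 presents the optimal methods and the main theorem. The upper bounds are proved in Sect. 5 and the lower bounds in Sect. 6. Section 7 gives a numerical example, and Sect. 8 concludes.

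## 2 Euclidean Jordan Algebra

The facts in this section are taken from [4, Chaps. III, IV and VI]. We write $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$. The symbol $\|\cdot\|$ denotes the Frobenius norm and its operator norm. A Jordan frame $c_1,\dots,c_r$ gives the Peirce decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$. The operator $L(\sum\lambda_ic_i)$ acts on $\mathcal J_{ij}$ as $(\lambda_i+\lambda_j)/2$.

Let $G$ be the identity component of the group of linear automorphisms of $\mathcal K$, and let $O=\{k\in G:ke=e\}$. The elements of $O$ are orthogonal automorphisms of $\mathcal J$, and $O$ is transitive on Jordan frames. We have $gg^*=P(ge)$ and $P(\exp h)^{1/2}=e^{L(h)}$. Each element of the Lie algebra of $G$ is uniquely of the form $L(h)+D$ with $D$ a derivation. Derivations are skew, and satisfy $De=0$ and $[D,L(h)]=L(Dh)$.

For a primitive idempotent $c_1$, let $Y=\{y:c_1\circ y=y/2\}$. For $y\in Y$ put

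$$E(y)=2[L(y),L(c_1)],\qquad N(y)=L(y)+E(y).$$

Then $E(y)$ is a derivation and $E(y)c_1=y/2$.

**Lemma 2.1** ([4, Sects. IV.1–IV.2]) *For each primitive idempotent $c'$ orthogonal to $c_1$, there is $z$ with $c_1\circ z=c'\circ z=z/2$ and $z^2=c_1+c'$. Put $c_\pm=c_1\pm c'$. The elements $c_+,c_-,z$ span a subalgebra isomorphic to the real symmetric $2\times2$ matrices, and*

$$E(z)c_+=0,\qquad E(z)c_-=z,\qquad E(z)z=-c_-.$$

*Every primitive idempotent equals $\frac12(c_++\cos\varphi\,c_-+\sin\varphi\,z)$ for some such $c',z$ and some $\varphi\in[0,\pi]$.*

**Lemma 2.2** ([4, Sect. VI.3]) *The map $X\mapsto[L(c_1),X]$ on the Lie algebra of $G$ has eigenvalues $0,\pm\frac12$, and $N(Y)$ is its eigenspace for $-\frac12$. Hence the operators $N(y)$ commute. Moreover, for $h\in Y^\perp$,*

$$[L(h),N(y)]=N(S(h)y),$$

*where $S(h):Y\to Y$ is linear in $h$ and $S(c_1)=-\frac12I$.*

**Lemma 2.3** ([4, Sect. VI.3]) *Fix a Jordan frame and put $D_\triangle(h)=2\sum_{i<j}[L(h_{ij}),L(c_i)]$. The operators $L(h)+D_\triangle(h)$ form the Lie algebra of the triangular subgroup of $G$. For each $w\in\operatorname{int}\mathcal K$, this subgroup has exactly one element $g_\triangle(w)$ with $g_\triangle(w)e=w$, and this element depends smoothly on $w$.*

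For matrices, $g_\triangle(w)$ is congruence by the Cholesky factor of $w$.

## 3 Weighted Centers and Nesterov-Todd Methods

A pair $\xi=(x,s)$ of interior points has a unique scaling point $w\in\operatorname{int}\mathcal K$ with $P(w)s=x$ [10]. We call any $g\in G$ with $ge=w$ a *scaling* of $\xi$. It satisfies $g^{-1}x=g^*s=:v$ and is unique up to $g\mapsto gk$ with $k\in O$. So the eigenvalues of $v$ do not depend on $g$, and we call them the *weights* of $\xi$.

Fix a target $\bar v=\sum\lambda_ic_i$ with $\lambda_1\ge\dots\ge\lambda_r>0$, and put

$$\kappa=\frac{\lambda_1}{\lambda_r},\qquad\delta=\frac{\kappa-1}{\kappa+1},\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The elements with the same eigenvalues as $\bar v$ form the compact manifold $\mathcal V=O\bar v$. Its tangent space $T_u$ at $u$ is the sum of the Peirce spaces of $u$ that join distinct eigenvalues. In particular $e\perp T_u$.

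**Definition 3.1** An *NT method with memory $\ell\ge0$* is a smooth map $\Phi:(\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K)^{\ell+1}\to\mathcal J$. Given strictly feasible iterates, it solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad\Delta x+P(w^k)\Delta s=\Phi(\xi^k,\dots,\xi^{k-\ell})\tag{3.1}$$

and takes the full step. A pair $\xi$ is a *center* if $\Phi(\xi,\dots,\xi)=0$. The method is *for the target $\bar v$* if it has a center and all its centers have the weights $\lambda_1,\dots,\lambda_r$.

The same $\Phi$ serves all data $(A,b,c)$. The method of [8] is $\Phi=2P(w)^{1/2}(\bar v-P(w)^{-1/2}x)$. The definition also covers every other smooth choice of scaling, fixed damping and momentum.

A feasible center is a fixed point of the iteration. We measure the speed of convergence in two ways.

- $\operatorname{rate}(\Phi)$ is the supremum, over all problems and their feasible centers, of the spectral radius of the derivative of the iteration. When this spectral radius is below one, it is the root-convergence factor [11, Sect. 10.1].
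- For $\ell=0$, $\operatorname{con}(\Phi)$ is the corresponding supremum of the norm of the derivative, in the NT norm $(\|g^{-1}\Delta x\|^2+\|g^*\Delta s\|^2)^{1/2}$ at the center.

Clearly $\operatorname{rate}(\Phi)\le\operatorname{con}(\Phi)$.

Let $(x,s)$ be a center with scaling $g$, and let $u=g^{-1}x$. We write nearby pairs as

$$\bigl(g(u+p+q),\ (g^*)^{-1}(u+p-q)\bigr).\tag{3.2}$$

If $\exp h$ is the scaling point of $(u+p+q,u+p-q)$, then $ge^{L(h)}$ is a scaling of (3.2). The corresponding scaled point $\tilde v$ satisfies

$$u+p=\cosh(L(h))\tilde v,\qquad q=\sinh(L(h))\tilde v.\tag{3.3}$$

To first order, therefore, $\tilde v=u+p$ and $q=u\circ h$, and the scaling point moves by $gh$.

Suppose the center is feasible. Then (3.2) satisfies the linear constraints exactly when $q=Rp$, where $R=I$ on $g^{-1}\ker A$ and $R=-I$ on its orthogonal complement. The NT norm of the displacement is $2\|p\|$.

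Every center is feasible for a problem with any prescribed $\ker A$: take $b=Ax$ and $c=s$. In particular, all the operators $\pm R_\nu$ occur, where $R_\nu=I-2\nu\nu^*$ and $\|\nu\|=1$.

Write the derivative of $\frac12g^{-1}\Phi$ at the center as $\sum_j(U_jp^{k-j}+V_jq^{k-j})-p^k$. The operators $U_j,V_j$ do not depend on the problem. The linearized iteration is

$$p^{k+1}=\sum_{j=0}^\ell(U_j+V_jR)p^{k-j},$$

and its nonzero eigenvalues are the reciprocals of the zeros of

$$\chi_R(\zeta)=\det\Bigl(I-\sum_j\zeta^{j+1}(U_j+V_jR)\Bigr).$$

Put $F=I-\sum_jU_j$ and $V=\sum_jV_j$.

**Lemma 3.1** *Let $\Phi$ be an NT method for $\bar v$ with $\operatorname{rate}(\Phi)<1$. At each center, $F$ is invertible, and $M=F^{-1}V$ has norm less than one and range in $T_u$.*

*Moreover, there is a smooth map $u:G\to\mathcal V$ such that $u(gk)=k^{-1}u(g)$ for $k\in O$ and $(gu(g),(g^*)^{-1}u(g))$ is always a center. Let $M_g$ be the operator $M$ at this center in the scaling $g$. Along any curve with $g'=g(L(h)+D)$,*

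$$u'=-Du+M_g(u\circ h).\tag{3.4}$$

*Proof* We have $\det(F-VR_\nu)=\chi_{R_\nu}(1)\ne0$ for every $\nu$. So the derivative $(p,q)\mapsto Vq-Fp$ of $\frac12g^{-1}\Phi(\xi,\dots,\xi)$ is surjective. The centers therefore form a closed submanifold of dimension $\dim\mathcal J$, with tangent space $\{(p,q):Fp=Vq\}$.

No nonzero tangent vector has $\|p\|=\|q\|$, since otherwise $q=R_\nu p$ for some $\nu$. Thus $\|p\|^2-\|q\|^2$ is definite on the tangent space. The weights are constant on the centers, so (3.3) gives $p\in T_u\ne\mathcal J$. If the form were positive definite, then $(p,q)\mapsto p$ would be injective, and hence onto $\mathcal J$. So the form is negative definite. This proves the first claims and shows that the tangent space is the graph $p=Mq$.

Since $q=u\circ h$ to first order, the map from centers to scaling points is a local diffeomorphism. It is proper because $\mathcal V$ is compact, so it is a covering of the convex set $\operatorname{int}\mathcal K$. Choose a smooth section $w\mapsto(x(w),s(w))$ and put $u(g)=g^{-1}x(ge)$.

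Along the curve, $w'=gh$. Hence $x'=g(p+q)$ with $q=u\circ h$ and $p=M_gq$. Therefore $u'=-(L(h)+D)u+p+q$, which is (3.4). □

## 4 An Interior-Point Algorithm

We use the triangular group of the ordered frame of $\bar v$. Define

$$\Phi_\triangle(x,s)=2g_\triangle(w)(\bar v-v),\qquad v=g_\triangle(w)^{-1}x.$$

For semidefinite optimization, its centers are the Cholesky weighted centers of Chua [1]: they satisfy $C^TsC=\bar v^2$, where $x=CC^T$ is the Cholesky factorization.

If $(\Delta x,\Delta s)$ is the step of $\Phi_\triangle$, the method with momentum is

$$\xi^{k+1}=\xi^k+(1+\rho^2)(\Delta x,\Delta s)+\rho^2(\xi^k-\xi^{k-1}).$$

It has the form (3.1) and the same centers, with

$$\Phi_{\rm mom}=(1+\rho^2)\Phi_\triangle(\xi^k)+\rho^2\bigl(x^k-x^{k-1}+P(w^k)(s^k-s^{k-1})\bigr).$$

**Theorem 4.1** *Let $\mathcal J$ be simple of rank $r\ge2$, and let $\bar v\in\operatorname{int}\mathcal K$.*

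1. *We have $\operatorname{con}(\Phi_\triangle)\le\delta$ and $\operatorname{rate}(\Phi_{\rm mom})\le\rho$.*
2. *Every NT method for $\bar v$ has $\operatorname{rate}(\Phi)\ge(1-\kappa^{-1})^2/(10\pi^2)$. If $\ell=0$, it has $\operatorname{con}(\Phi)\ge(1-\kappa^{-1})/(\pi\sqrt5)$.*
3. *Suppose that $r-1$ eigenvalues of $\bar v$ coincide. Then every NT method for $\bar v$ has $\operatorname{rate}(\Phi)\ge\rho$. If $\ell=0$, it has $\operatorname{con}(\Phi)\ge\delta$.*

Thus $\delta$ and $\rho$ are the exact worst-case optima for each such cone and each $\kappa$. For second-order cones they are the exact optima for every target.

*Remark 4.1* The lower bounds concern convergence to a point by the system (3.1). They do not apply to Newton's method for a weighted center equation, which solves a different linear system. They also do not exclude fast convergence to the *set* of all pairs with given weights, as in the setting of [13].

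Linear convergence is enough for path following, as the next algorithm shows.

**Algorithm 1** A weighted-path-following algorithm with triangular scaling

> **Input:** an accuracy $\epsilon>0$;
> a strictly feasible pair, with the problem rescaled so that $x^0=s^0=\bar v^0$;
> the update parameter $\theta=1/\bigl(4\kappa(\kappa+1)^{3/2}\sqrt r\bigr)$, where $\kappa$ is the ratio for $\bar v^0$.
>
> **begin** $x:=x^0$, $y:=y^0$, $s:=s^0$, $\bar v:=\bar v^0$;
> **while** $\mathrm{Tr}(x\circ s)\ge\epsilon$
> &emsp;solve (3.1) with $\Phi_\triangle$ and take the full step;
> &emsp;$\bar v:=(1-\theta)\bar v$;
> **endwhile**
> **end**

## 5 Analysis of the Algorithm

### 5.1 Local Convergence

*Proof of Theorem 4.1(1)* At a center take $g=g_\triangle(w)$, so that $u=\bar v$. To first order, the triangular scaling of (3.2) is $g(I+L(h)+D_\triangle(h))$, where $q=\bar v\circ h$. Hence $v=\bar v+p-D_\triangle(h)\bar v$ to first order. The Peirce rules give

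$$2[L(h_{ij}),L(c_i)]\bar v=\tfrac12(\lambda_i-\lambda_j)h_{ij},\qquad q_{ij}=\tfrac12(\lambda_i+\lambda_j)h_{ij}.$$

So the linearized step is $p^+=p+(\bar v-v)=M_\triangle Rp$, where

$$M_\triangle q=\sum_{i<j}\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\,q_{ij}.$$

The operator $M_\triangle$ is positive semidefinite with norm $\delta$. Thus $\operatorname{con}(\Phi_\triangle)\le\delta$.

The eigenvalues $\mu$ of $M_\triangle R$ are those of the symmetric operator $M_\triangle^{1/2}RM_\triangle^{1/2}$, so they lie in $[-\delta,\delta]$. With momentum, the linearized step is

$$p^{k+1}=(1+\rho^2)M_\triangle Rp^k-\rho^2p^{k-1}.$$

Its eigenvalues solve $\lambda^2-(1+\rho^2)\mu\lambda+\rho^2=0$. Since $(1+\rho^2)\delta=2\rho$, they all have modulus $\rho$. □

### 5.2 Feasibility and the Proximity Measure

As in [3, 8], we use $\sigma(v,\bar v)=\|\bar v-v\|/\lambda_{\min}(\bar v)$.

**Lemma 5.1** *If $\sigma=\sigma(v,\bar v)<1$, the step of $\Phi_\triangle$ is strictly feasible, $\langle x^+,s^+\rangle\le\|\bar v\|^2$, and*

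$$\sigma(v^+,\bar v)\le\Bigl(\frac{1+\sigma}{1-\sigma}\Bigr)^{\delta/2}-\sqrt{1-\sigma^2}.$$

*For $\sigma\le\frac12$, the right-hand side is at most $\delta\sigma+2\sigma^2$.*

*Proof* Let $g=g_\triangle(w)$ and $q=R(\bar v-v)$, where $R$ is the reflection in the current scaling. Then $x^+=g(\bar v+q)$ and $s^+=(g^*)^{-1}(\bar v-q)$, with $\|q\|=\sigma\lambda_r$. This gives strict feasibility and $\langle x^+,s^+\rangle=\|\bar v\|^2-\|q\|^2$.

Apply (3.3) with $u=\bar v$ and $p=0$, so that $q=\tanh(L(h))\bar v$. If $f$ is a primitive idempotent with $h\circ f=tf$, then $\langle q,f\rangle=\tanh(t)\langle\bar v,f\rangle$. Hence $\|L(h)\|\le\eta:=\operatorname{artanh}\sigma$. Functional calculus gives

$$\|\bar v-\tilde v\|=\|\tanh(L(h)/2)q\|\le(1-\sqrt{1-\sigma^2})\lambda_r,$$
$$\|\bar v\circ h\|=\|L(h)\coth(L(h))q\|\le\eta\lambda_r.$$

For $\Phi_\triangle$, the map of Lemma 3.1 is $u(\gamma)=\gamma^{-1}g_\triangle(\gamma e)\bar v$, and $\|M_\gamma\|=\delta$. Along $\gamma(t)=ge^{tL(h)}$ we have $u(\gamma(0))=\bar v$, and (3.4) yields

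$$\|u'\|\le\delta\eta(\lambda_r+\|u-\bar v\|).$$

By Gronwall's inequality, $\|u(\gamma(1))-\bar v\|\le(e^{\delta\eta}-1)\lambda_r$. The two scalings $\gamma(1)$ and $g_\triangle(w^+)$ differ by an element of $O$, so $\|v^+-\bar v\|=\|\tilde v-u(\gamma(1))\|$. The triangle inequality gives the bound.

Finally, $e^{\delta\eta}-1\le\delta(e^\eta-1)$ by convexity, and $e^\eta\le1+\sigma+\sigma^2$ for $\sigma\le\frac12$. □

### 5.3 Complexity Bound

**Theorem 5.1** *Algorithm 1 keeps its iterates strictly feasible and stops after*

$$\mathcal O\Bigl(1+\kappa^{5/2}\sqrt r\,\log\frac{\mathrm{Tr}(x^0\circ s^0)}{\epsilon}\Bigr)$$

*iterations, for $\epsilon\le\mathrm{Tr}(x^0\circ s^0)$.*

*Proof* We show that $\sigma\le\tau:=1/(2\kappa+2)$ before every step. Initially $\sigma=0$. If $\sigma\le\tau$, Lemma 5.1 gives $\sigma(v^+,\bar v)\le\tau\kappa/(\kappa+1)$ and $\|v^+\|\le\|\bar v\|$. The latter implies $\langle v^+-\bar v,\bar v\rangle\le0$. Therefore

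$$(1-\theta)^2\sigma\bigl(v^+,(1-\theta)\bar v\bigr)^2\le\frac{\tau^2\kappa^2}{(\kappa+1)^2}+\theta^2r\kappa^2\le\tau^2\Bigl(1-\frac3{4(\kappa+1)}\Bigr)\le\tau^2(1-\theta)^2.$$

After $k$ steps, the duality gap is at most $(1-\theta)^{2(k-1)}\mathrm{Tr}(x^0\circ s^0)$. □

We make no claim that the power of $\kappa$ in this bound is optimal.

## 6 Lower Bounds

Let $\Phi$ be an NT method for $\bar v$. Parts (2) and (3) of Theorem 4.1 are trivial if $\operatorname{rate}(\Phi)\ge1$ or $\kappa=1$. We therefore assume $\operatorname{rate}(\Phi)<1$ and $\kappa>1$, and use the notation of Lemma 3.1.

### 6.1 Consequences of Fast Convergence

**Lemma 6.1** *If $\ell=0$ and $Q=\operatorname{con}(\Phi)<1$, then $\|M\|\le Q$ at each center.*

*Proof* Given $y\in\mathcal J$, choose $\nu$ so that $R_\nu V_0^*y$ and $U_0^*y$ point in the same direction. Since $\|U_0+V_0R_\nu\|\le Q$, we get $\|U_0^*y\|+\|V_0^*y\|\le Q\|y\|$. Hence

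$$\|M^*F^*y\|=\|V_0^*y\|\le Q(\|y\|-\|U_0^*y\|)\le Q\|F^*y\|.$$

As $F$ is invertible, the claim follows. □

**Lemma 6.2** *Let $\operatorname{rate}(\Phi)\le\varrho$ with $0<\varrho<1$, and put $K=(1+\varrho)^2/(1-\varrho)^2$. At each center, for all unit vectors $\nu,\nu'$ and either common sign,*

$$\det(I\mp MR_\nu)\le K\det(I\mp MR_{\nu'}).\tag{6.1}$$

*Moreover, $\|M\|^2\le(K-1)/(K+1)\le2\varrho$.*

*Proof* Fix the sign and a great circle $\nu_t=\cos t\,\nu_1+\sin t\,\nu_2$ through $\nu$ and $\nu'$. Since $R_{\nu_t}-I$ has rank one,

$$\chi_{\pm R_{\nu_t}}(\zeta)=\alpha_0(\zeta)+\alpha_1(\zeta)\cos2t+\alpha_2(\zeta)\sin2t.$$

For fixed $\zeta$, this traces a possibly degenerate ellipse in $\mathbb C$. The ellipse avoids $0$ for $|\zeta|<1/\varrho$, and it is the point $1$ at $\zeta=0$. So its winding number about $0$ vanishes throughout this disc, and $0$ is not in its convex hull.

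It follows that $\omega=\chi_{\pm R_\nu}/\chi_{\pm R_{\nu'}}$ is analytic in the disc, omits $(-\infty,0]$, and has $\omega(0)=1$. Harnack's inequality for $\operatorname{Re}\sqrt\omega$ gives $\omega(1)\le K$. This is (6.1), whose two determinants are positive because $\|M\|<1$.

Next let $q\ne0$ and $p=Mq$. We have

$$\frac{\det(I-MR_\nu)}{\det(I-M)}=1+2\langle\nu,M(I-M)^{-1}\nu\rangle.$$

For $\nu$ parallel to $e$, this equals $1$, since the range of $M$ is orthogonal to $e$. For $\nu$ parallel to $q-p$, it equals $(\|q\|^2-\|p\|^2)/\|q-p\|^2$. So (6.1) gives $\|q-p\|^2\le K(\|q\|^2-\|p\|^2)$.

The other sign gives the same bound for $\|q+p\|^2$. Adding the two bounds yields $(K+1)\|p\|^2\le(K-1)\|q\|^2$. Finally, $(K-1)/(K+1)=2\varrho/(1+\varrho^2)$. □

### 6.2 Arbitrary Targets

We carry the center around a closed loop of scaling points. The resulting rotation is the analogue of the Thomas-Wigner rotation of hyperbolic geometry.

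**Lemma 6.3** $\ \sup_g\|M_g\|\ge(1-\kappa^{-1})/(\pi\sqrt5)$.

*Proof* Write $u(I)=\sum\lambda_ic_i$ in a suitable frame. Apply Lemma 2.1 with $c'=c_r$, and let $E=E(z)$. The operators $L(c_-),L(z),E$ have the same commutators as

$$\frac12\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\frac12\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

They therefore generate a representation of $SL(2,\mathbb R)$. Put $\omega=3/\sqrt5$, $t_1=\pi\sqrt5$ and

$$\gamma(t)=\exp\bigl(t(L(c_-)+\omega E)\bigr)\exp(-t\omega E).$$

Then $\gamma'=\gamma L(h)$, where $h=e^{t\omega E}c_-$ has norm $\sqrt2$.

The $2\times2$ matrix corresponding to $L(c_-)+\omega E$ has square $-I/5$. So at $t_1$ the first factor corresponds to $-I$, as does $e^{2\pi E}$. Thus $\gamma(t_1)=e^{-\pi E}\in O$.

Consequently $u(\gamma(t_1))=e^{\pi E}u(I)$, which is $u(I)$ with $\lambda_1$ and $\lambda_r$ interchanged. Integrating (3.4), we obtain

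$$\sqrt2(\lambda_1-\lambda_r)\le t_1\sqrt2\,\lambda_1\sup_g\|M_g\|.\qquad\square$$

Theorem 4.1(2) follows from Lemmas 6.1–6.3.

### 6.3 Targets with $r-1$ Equal Eigenvalues

Suppose that $\bar v$ has the eigenvalue $\beta$ once and the eigenvalue $\alpha\ne\beta$ with multiplicity $r-1$. Then

$$u(g)=\alpha e+(\beta-\alpha)f(g),$$

where $f(g)$ is a primitive idempotent, and $T_{u(g)}$ is the $\frac12$-eigenspace of $L(f(g))$. Put $\delta_0=(\beta-\alpha)/(\beta+\alpha)$, so that $|\delta_0|=\delta$.

**Lemma 6.4** *For every $\varepsilon>0$, there are $g\in G$, a unit vector $d\in T_{u(g)}$ and a vector $a\in\mathbb Rd+T_{u(g)}^\perp$ such that $\|a\|\ge\delta$ and $\|M_g^*d-a\|<\varepsilon$.*

*Proof* Suppose that some $\varepsilon$ admits no such triple. The letter $C$ will denote constants that depend only on $\mathcal J,\alpha,\beta,\varepsilon$.

Fix a primitive idempotent $c_1$, with $Y,E,N$ as in Sect. 2, and let $\Pi$ be the orthogonal projection onto $Y$. Split $h=h_B+h_Y$ with $h_Y=\Pi h$. Call a curve in $G$ *admissible* if

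$$g'=g\bigl(L(h_B)+N(h_Y)\bigr)$$

for a bounded measurable control $h(t)$. By (3.4), along such a curve

$$f'=-E(h_Y)f+\Lambda_gh,\qquad\Lambda_g=\frac{M_gL(u)}{\beta-\alpha},\qquad\|\Lambda_g\|\le C.\tag{6.2}$$

Let $Z=\{g:f(g)=c_1\}$. This is a closed submanifold of $G$, since $f(gk)=k^{-1}f(g)$ makes $f$ a submersion. We shall find infinitely many points of $Z$ that must stay apart, and then move them into a bounded set.

*Step 1: moving within $Z$.* For $g\in Z$, define $\Theta_g:Y\to Y$ by $\Theta_gy=\Lambda_gy-y/2$. For a unit vector $d\in Y$,

$$\Theta_g^*d=\frac{\Pi M_g^*d-\delta_0d}{2\delta_0}=\frac{M_g^*d-a}{2\delta_0},\qquad a=\delta_0d+(I-\Pi)M_g^*d.$$

Here $a\in\mathbb Rd+Y^\perp$ and $\|a\|\ge\delta$. Our assumption therefore gives $\|\Theta_g^{-1}\|\le C$.

By (6.2), the control $h_Y=-\Theta_g^{-1}\Lambda_gh_B$ is the unique one that makes $f'=0$. Hence each bounded measurable $h_B(t)$ determines a unique admissible curve in $Z$ through any point of $Z$. It satisfies $\|h_Y\|\le C\|h_B\|$, so it exists for all time.

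*Step 2: reaching $Z$.* We show that every $g$ can be joined to $Z$ by an admissible curve with $\|h\|\le1$, in time at most $C$. By Lemma 2.1, write $f=\frac12(c_++n_1)$, where $0<\varphi\le\pi$ and

$$n_1=\cos\varphi\,c_-+\sin\varphi\,z,\qquad n_2=\cos\varphi\,z-\sin\varphi\,c_-.$$

Then $n_2\in T_u$ and $n_1,c_+\in T_u^\perp$. These three vectors are orthogonal and have norm $\sqrt2$.

For $y\in Y$ we have

$$\langle E(y)f,n_2\rangle=2\bigl\langle y,\ n_2\circ(c_1\circ f)-f\circ(c_1\circ n_2)\bigr\rangle.$$

The second argument lies in $\operatorname{span}(c_+,c_-,z)$, so the expression vanishes for $y\perp z$. It equals $1$ for $y=z$, because $E(z)f=n_2/2$. Hence it equals $\frac12\langle y,z\rangle$, and (6.2) gives

$$\langle f',n_2\rangle=\langle h,h_0\rangle,\qquad h_0=\Lambda_g^*n_2-\frac z2=\frac{L(u)(M_g^*n_2-a)}{\beta-\alpha},$$

where $a=\frac12(\beta-\alpha)L(u)^{-1}z$.

On $\operatorname{span}(c_+,n_1,n_2)$, the operator $L(u)$ agrees with $\frac12(\alpha+\beta)L(c_++\delta_0n_1)$. Since $z=\sin\varphi\,n_1+\cos\varphi\,n_2$, we find

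$$a=\delta_0\Bigl(\cos\varphi\,n_2+\sin\varphi\,\frac{n_1-\delta_0c_+}{1-\delta^2}\Bigr).$$

Thus $a\in\mathbb Rn_2+T_u^\perp$ and $\|a\|\ge\sqrt2\,\delta$. Our assumption, applied to $n_2/\sqrt2$ and $a/\sqrt2$, gives $\|h_0\|\ge1/C$.

Use the control $h=-h_0/\|h_0\|$. For $0<\varphi<\pi$ it is smooth in $g$, because $z=2\Pi f/\sin\varphi$ and $c_+=z^2$. We have $\langle f,c_1\rangle=\frac12(1+\cos\varphi)$, and the component of $c_1$ in $T_u$ is $-\frac12\sin\varphi\,n_2$. Therefore

$$\varphi'=\langle f',n_2\rangle\le-1/C.$$

If initially $\varphi=\pi$, hold this control constant for a short time. Since $\langle f',z\rangle\ne0$, we enter the range $0<\varphi<\pi$. In all cases $\varphi$ reaches $0$ within time $C$.

*Step 3: separation.* We show that there is $\varepsilon_0>0$ such that

$$g\in Z,\quad ge^{N(y)}\in Z,\quad y\ne0\quad\Longrightarrow\quad\|y\|\ge\varepsilon_0.\tag{6.3}$$

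Put $\psi(y)=\Pi f(ge^{N(y)})$, so that $\psi(0)=0$. The $N(y)$ commute, so (6.2) gives $\|f(ge^{N(y)})-c_1\|\le C\|y\|$.

For small $y$, choose $k\in O$ with $kc_1=f(ge^{N(y)})$ and $\|k-I\|\le C\|y\|$. Then $\hat g=ge^{N(y)}k$ lies in $Z$, and $\Lambda_{\hat g}=k^{-1}\Lambda_{ge^{N(y)}}k$. By (6.2), the derivative $\psi'(y)$ is within $C\|y\|$ of $\Theta_{\hat g}$. So there are $\varepsilon_1>0$ and $C_1\ge1$, independent of $g$, such that $\psi'$ and its inverse have norm at most $C_1$ on the ball $\|y\|<\varepsilon_1$.

We now use the lifting argument of John [6]. Lifting rays gives a continuous right inverse of $\psi$ on the ball of radius $\varepsilon_1/C_1$, and this inverse fixes $0$. If $\|y\|<\varepsilon_0:=\varepsilon_1/C_1^2$, then $\psi$ maps the segment $[0,y]$ into that ball. By uniqueness of lifts, the right inverse sends $\psi(y)$ to $y$. Hence $\psi(y)=0$ forces $y=0$, which proves (6.3).

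*Step 4: the contradiction.* By Lemma 2.2, an admissible curve starting at $e^{N(y_0)}$ has the form $g_B(t)e^{N(y(t))}$, where

$$g_B'=g_BL(h_B),\quad g_B(0)=I,\qquad y'=h_Y-S(h_B)y,\quad y(0)=y_0.\tag{6.4}$$

Steer $e^{N(y_0)}$ into $Z$ by Step 2. Then move within $Z$ by Step 1, using the control $h_B$ reversed in time and in sign. Both $g_B$ and the fundamental matrix of $y'=-S(h_B)y$ return to the identity. The time and the controls are bounded, so we arrive at a point $e^{N(y)}\in Z$ with $\|y-y_0\|\le C$. Since $y_0$ is arbitrary, $Z$ contains infinitely many distinct points $e^{N(y_i)}$.

Move all of them within $Z$ with $h_B=-c_1$. They remain distinct and share the factor $g_B(t)$. So (6.3) gives $\|y_i(t)-y_j(t)\|\ge\varepsilon_0$ for $i\ne j$ and all $t$.

On the other hand, (6.4) now reads $y_i'=h_Y-y_i/2$ with $\|h_Y\|\le C$. Each $y_i(t)$ thus eventually enters the ball of radius $2C+1$ and stays there. This ball would contain arbitrarily many $\varepsilon_0$-separated points, which is impossible. □

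*Proof of Theorem 4.1(3)* Lemma 6.4 gives $\sup_g\|M_g\|\ge\delta$. With Lemma 6.1, this proves $\operatorname{con}(\Phi)\ge\delta$ for $\ell=0$.

Now let $\varrho$ and $K$ be as in Lemma 6.2, and apply Lemma 6.4 with $\varepsilon\to0$. Replacing $g$ by $gk$, we may assume $u(g)=\bar v$ throughout. A subsequence of the operators $M_g$ converges to an operator $M$ that satisfies (6.1), has $\|M\|<1$, and has range in $T=T_{\bar v}$. In the limit we also get a unit vector $d\in T$ with

$$a=M^*d\in\mathbb Rd+T^\perp,\qquad\|a\|\ge\delta.$$

Choose a nonzero $d'\in T^\perp$ such that $a$ lies in the plane $\mathcal P=\operatorname{span}(d,d')$. Since $M^*d'=0$, this plane is invariant under $M^*$. For a unit vector $\nu\in\mathcal P$, the reflection $R_\nu$ preserves $\mathcal P$ and induces the identity on $\mathcal J/\mathcal P$. Hence

$$\det(I-MR_\nu)=\det(I-R_\nu M^*)=\Delta\cdot\bigl(1-\langle d,R_\nu a\rangle\bigr),$$

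where $\Delta>0$ is the determinant of $I-M^*$ on $\mathcal J/\mathcal P$.

Choose $\nu,\nu'\in\mathcal P$ with $R_\nu a=-\|a\|d$ and $R_{\nu'}a=\|a\|d$. Then (6.1) yields

$$\Bigl(\frac{1+\varrho}{1-\varrho}\Bigr)^2\ge\frac{1+\|a\|}{1-\|a\|}\ge\frac{1+\delta}{1-\delta}=\kappa.$$

Thus $\varrho\ge\rho$, and so $\operatorname{rate}(\Phi)\ge\rho$. □

## 7 Numerical Example

We examine the symmetric scaling of [8] on $2\times2$ matrices. Let $E_{ij}$ be the matrix units, and put

$$\bar v=\begin{pmatrix}\kappa&0\\0&1\end{pmatrix},\quad\Gamma=\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad A_1=\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad x^0=\Gamma\bar v\Gamma,\quad s^0=\Gamma^{-1}\bar v\Gamma^{-1}.$$

Take $c=s^0$ and the single constraint $\langle A_1,x\rangle=\langle A_1,x^0\rangle$. The pair $(x^0,s^0)$ is a center with $w^{1/2}=\Gamma$, and $Rp=p-\frac12\langle A_1,p\rangle A_1$.

When $w$ moves by $\Gamma h\Gamma$, its square root moves to first order by $\Gamma(h/2+W)$, with $W$ skew. Symmetry of the square root gives $W_{12}=(h_{11}-h_{22})/8$. As in Sect. 5.1, the linearized step is $p^+=MRp$, where

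$$Mq=W\bar v-\bar vW=\frac{\kappa-1}8\Bigl(q_{22}-\frac{q_{11}}\kappa\Bigr)d,\qquad d=E_{12}+E_{21}.$$

Since $Rd=-I$, the only nonzero eigenvalue of $MR$ is $-(\kappa-1)^2/(8\kappa)$. So convergence is not quadratic for any $\kappa>1$, and the center is unstable for $\kappa\ge10$. The following values are exact.

| $\kappa$ | Symmetric scaling, this problem | Triangular scaling, worst case | With momentum, worst case |
|---|---|---|---|
| 4 | 9/32 | 3/5 | 1/3 |
| 9 | 8/9 | 4/5 | 1/2 |
| 16 | 225/128 | 15/17 | 3/5 |
| 100 | 9801/800 | 99/101 | 9/11 |

**Proposition 7.1** *Fix $\epsilon>0$. For all sufficiently large $\kappa$, Algorithm 1 of [8], started at $(x^0,s^0,\bar v)$ with its default $\theta=1/(4\sqrt2\,\kappa)$, loses strict feasibility in its third iteration.*

*Proof* Let $\kappa\to\infty$ and put $t=1/(4\sqrt2)$. The first step is zero. In the second step, $p=-\theta\bar v\to-tE_{11}$ and $q=Rp\to-tE_{11}+\frac t2A_1$. Since $\sigma\to t<1$, this step is feasible.

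The estimates for $h$ and $\tilde v$ in Lemma 5.1 hold for any scaling. They show that $h$, $\bar v\circ h$ and $\tilde v-\bar v$ stay bounded. Hence $h_{11},h_{12}\to0$, and (3.3) gives $\tanh h_{22}\to t/2$.

The scaling matrix $\Gamma e^{h/2}$ therefore tends to $\Gamma\operatorname{diag}(1,\beta)$ for some $\beta>1$. The orthogonal polar factor of this limit is the rotation through the angle $\varphi$ with

$$\tan\varphi=\frac{1-\beta}{2+2\beta}\in\Bigl(-\frac12,0\Bigr).$$

Thus $v^+/\kappa\to aa^T$, where $a=(\cos\varphi,\sin\varphi)^T$.

In the third step, $p/\kappa\to E_{11}-aa^T$, which has norm $\sqrt2|\sin\varphi|<1$. Suppose this step were strictly feasible for arbitrarily large $\kappa$. The current target plus or minus $q$ would then be positive definite. So along a subsequence $q/\kappa\to\mu E_{11}$, and $|\mu|<1$ because $\|q\|=\|p\|$.

The scaled dual step $p-q$ is a multiple of the scaled constraint matrix, so it is singular. But $(p-q)/\kappa$ tends to $(1-\mu)E_{11}-aa^T$, whose determinant is $-(1-\mu)\sin^2\varphi\ne0$. This is a contradiction. □

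## 8 Conclusion

For non-scalar targets in an irreducible cone of rank at least two, the NT methods of Definition 3.1 converge at best linearly in the worst case. We have determined the optimal factors in terms of $\kappa$. They are attained by the triangular scaling, without and with momentum.

Two questions remain open. The first is the exact optimum for an individual target that does not have $r-1$ equal eigenvalues, where Theorem 4.1 leaves a gap. The second is whether step sizes that depend on the problem data can improve on $\rho$.
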